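\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\nx}{\operatorname{next}}

\begin{document}

\title{A Sharp Jitter Criterion for Asynchronous Agreement under Arbitrary Constant Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much asynchrony is needed for agreement among agents that average delayed states of their neighbors and may give no weight to their own. Each agent $i$ updates at the ticks of an independent renewal clock, whose gaps range from $a_i>0$ to $a_i+J_i$. We assume that the gap distributions either have nondegenerate intervals as supports or are all the same. We prove that agreement is reached almost surely on every rooted network, periodic or not, and under all constant communication delays, if and only if $|a_i-a_j|<J_i+J_j$ for every pair of distinct agents. The convergence is then exponential. In particular, any randomness at all suffices for identically distributed clocks. For interval supports, the proof rests on a locking law: disagreement can persist only if values travel around each cycle of roots at a rate that is a fixed rational combination of the clock rates. In that case we also show that, whatever the speeds of the clocks, agreement can fail only for delays in an explicit intermediate range.
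\end{abstract}

\section{Introduction}
Repeated averaging is one of the basic operations of distributed computation. In practice each agent carries it out on its own clock, using information that arrives late. The classical theory shows that bounded asynchrony and bounded delays do not prevent agreement, provided that agents keep a positive weight on their own current states \cite{TBA,BT,CMA}. One such weight, at an agent that influences all the others, is enough \cite[Sec.~7.3]{BT}. The same diagonal condition appears in the asynchronous computation of Perron vectors \cite{LM}. Without it the iteration may oscillate forever. Nowak replaces it by an aperiodicity condition on the communication graphs, and observes that delays can themselves create periodicity \cite{Nowak}.

Qin, Cao and Anderson proposed that asynchrony can take the place of self-weights \cite[Sec.~IV]{QCA}. Using their finite-step stochastic Lyapunov functions, they argued that agents with independent clocks agree on every rooted network, including the periodic ones. Their proof uses the property that the agents can be activated in any order with positive probability. Other random activation rules are treated in \cite{CXCL,TV}, and the time to agreement under Poisson clocks is estimated in \cite{EPP}.

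These works have no communication delays, and their activation rules are strongly random. Physical clocks are nearly periodic, and a message may travel for many periods. Under Poisson clocks a delay is harmless, because from time to time a long silence empties all the channels. When the gaps between ticks are shorter than the delays, this never happens. Several old values then circulate at all times, and it is not clear whether a small jitter can bring them together. The aim of this paper is to decide when it can.

Let the gaps of agent $i$ range from $a_i>0$ to $a_i+J_i$. We consider independent renewal clocks whose gap distributions either have nondegenerate interval supports or are identical. Our main result is that agreement holds for all rooted networks and all constant delays exactly when
\begin{equation}\label{crit}
|a_i-a_j|<J_i+J_j\qquad\text{for all } i\ne j .
\end{equation}
Thus an arbitrarily small jitter is enough when the clocks are alike, while a difference in speed, which might seem to add asynchrony, can sustain an oscillation.

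Necessity follows from an example with two agents. Sufficiency has to cover cycles of every length and delay. For interval supports, we show that if two values can circulate on a cycle without ever being brought together, then the number of laps they make is, up to a bounded error, a fixed linear function of the numbers of ticks. We then use \eqref{crit} to modify the clocks in two ways. The first shows that the coefficients of this function sum to zero, and the second that none is negative, which is absurd. The same locking law shows that sufficiently long delays restore agreement when \eqref{crit} fails.

Two ideas come from other fields. Comparing two minimal images that differ in a single element is a device from the theory of synchronizing automata \cite{Kari,Trahtman}. That a locked frequency is a rational combination of the driving frequencies is familiar from gap labeling and from quasiperiodically forced circle maps \cite{JM,BJ}. We do not use the results of these works.

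Section II gives the model and the main results. Section III reduces agreement to a deterministic question about one cycle. The locking law is established in Section IV and applied in Section V. Section VI concludes, and the Appendix treats identically distributed clocks.

\textit{Notation}: The left limit of a function $x$ at $t$ is $x(t^-)$. We write $O(1)$ for a quantity whose bound may depend on the delays, the ranges of the gaps and fixed auxiliary choices, but not on the length of the time interval considered.

\section{Asynchronous Agreement with Communication Delays}
Consider $n\ge2$ agents and a stochastic matrix $W=[w_{ij}]$, whose diagonal may be zero. We say that $i$ \emph{reads} $j$ if $w_{ij}>0$. An agent is a \emph{root} if a chain of readings leads to it from every agent, and the network is \emph{rooted} if it has a root. Every agent reads some agent, and an agent read by a root is a root. Hence a rooted network contains a \emph{root cycle}, that is, $m\ge1$ distinct roots, each reading the next in cyclic order.

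\begin{assumption}\label{ass}
Agent $i$ has ticks $t^i_0<t^i_1<\cdots$, where $t^i_0\ge0$ is deterministic. Its gaps $t^i_{k+1}-t^i_k$ have distribution $\mu_i$, and all gaps of all agents are independent. The support of $\mu_i$ is compact, with minimum $a_i>0$ and maximum $b_i$. We call $J_i=b_i-a_i$ the \emph{jitter} of agent $i$.
\end{assumption}

Fix delays $d_{ij}\ge0$, with $d_{ii}=0$. At each of its ticks $t$, agent $i$ sets
\begin{equation}\label{rule}
x^i(t)=\sum_{j=1}^n w_{ij}\,x^j\big((t-d_{ij})^-\big),
\end{equation}
and it holds this value until its next tick. With zero delays, this is the matrix iteration analyzed in \cite[Sec.~IV]{QCA}. The \emph{initial data} consist of the times $t^i_0$ and of bounded step functions $x^i$ on $(-\infty,t^i_0)$.

\begin{definition}
The agents \emph{reach agreement} if all $x^i(t)$ converge to a common limit $\zeta$. They reach \emph{exponential agreement} if, for some deterministic $\rho>1$, we have $\rho^t|x^i(t)-\zeta|\to0$ almost surely for all $i$.
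\end{definition}

The following example shows that independent random clocks need not produce agreement.

\textit{Example 1.} Suppose that two agents $i\ne j$ and an integer $q\ge2$ satisfy
\begin{equation}\label{pace}
(q-1)J_i\le a_i-b_j .
\end{equation}
Let $w_{ij}=1$, and let every agent other than $i$ read only $i$. This network is rooted. Put $D=(q-1)b_i$, $d_{ij}=d$, $d_{ji}=D-d$ and $t^i_0=t^j_0=0$. We choose $d\in(0,a_i)$ outside the countable set of atoms of the variables $t^i_k-t^j_l$. Before time $0$, let $x^i=0$ and $x^j=1$.

Then $x^i(0)=1$. For $k\ge1$, agent $i$ copies at $t^i_k$ the value that $j$ took at a tick in $(t^i_k-d-b_j,\,t^i_k-d)$, almost surely. Therefore $x^i(t^i_k)=x^i(s^-)$ for some $s$ with
\[
t^i_k-D-b_j<s<t^i_k-D .
\]
For $1\le k<q$ we have $s<0$, so $x^i(t^i_k)=0$. Condition \eqref{pace} says that $D+b_j\le qa_i$, so for $k\ge q$ we have $t^i_{k-q}<s<t^i_{k-q+1}$. Hence, almost surely, $x^i(t^i_k)$ equals $1$ when $q$ divides $k$ and $0$ otherwise. \hfill$\Box$

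For $q=2$, condition \eqref{pace} reads $a_i-a_j\ge J_i+J_j$. Our main result says that clocks which rule out this one example rule out every oscillation on every rooted network.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and suppose that either

\emph{a)} for every $i$, the support of $\mu_i$ is $[a_i,b_i]$ and $a_i<b_i$; or

\emph{b)} $\mu_1=\dots=\mu_n$.

\noindent Then agreement is reached almost surely for every rooted $W$, all delays and all initial data if and only if \eqref{crit} holds. In that case the agreement is exponential.
\end{theorem}

In case b), condition \eqref{crit} says only that the gaps are not constant, and discrete distributions are allowed. In case a), we obtain a finer statement for a given network.

\begin{theorem}\label{cycle}
Let Assumption \ref{ass} and condition a) hold. Consider a root cycle with total delay $D$, and let $i,j$ range over its agents. Each of the following implies exponential agreement:

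\emph{i)} $|a_i-a_j|<J_i+J_j$ for all $i\ne j$;

\emph{ii)} $D<\max_i b_i$;

\emph{iii)} $D>\max_i a_ib_i/J_i$.

\noindent Statement ii) remains true if, in place of a), the clocks on the cycle are deterministic and their frequencies $1/a_i$ are rationally independent.
\end{theorem}

\begin{remark}
Example 1 with $q=2$ has $D=\max\{b_i,b_j\}$, so the bound in ii) cannot be improved. With the largest possible $q$ it has $D=b_i\lfloor(a_i-b_j)/J_i\rfloor$. This is asymptotic to the bound in iii) when $J_i/a_i$ and $b_j/a_i$ tend to zero with $b_j/a_j$ fixed.
\end{remark}

\begin{remark}
Theorem 6 of \cite{QCA} is stated for independent clocks with bounded gaps. It needs some further hypothesis, because identical deterministic clocks are of this kind and give the synchronous iteration. Theorem \ref{main} b) and Theorem \ref{cycle} ii), with zero delays, supply such hypotheses.
\end{remark}

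We record two consequences. The first is \eqref{crit} rewritten.

\begin{corollary}
Under Assumption \ref{ass} and condition a), let $b_i=ra_i$ for all $i$. If $r\ge2$, agreement holds almost surely for all rooted networks, delays and initial data, whatever the speeds. If $1<r<2$, it does so if and only if $\max_ia_i/\min_ia_i<r/(2-r)$.
\end{corollary}

The second removes, for our clocks, the diagonal condition of \cite{LM}.

\begin{corollary}
Let the clocks satisfy the hypotheses of Theorem \ref{main} and \eqref{crit}. Replace $W$ in \eqref{rule} by an irreducible nonnegative matrix $A$ with spectral radius one and Perron vector $v$. Then, for all delays, $x(t)$ converges almost surely and exponentially to a multiple of $v$.
\end{corollary}
\begin{IEEEproof}
The ratios $x^i/v^i$ obey \eqref{rule} with the irreducible stochastic matrix $w_{ij}=A_{ij}v^j/v^i$.
\end{IEEEproof}

\section{Finite-Step Lyapunov Functions and Merging}
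In this section we reduce agreement to the existence of one finite pattern of ticks. Put $\Delta=\max_{i,j}d_{ij}+\max_ib_i$, and let $\mathcal F_t$ be generated by the ticks up to time $t$. A tick is always understood together with the agent that owns it.

\subsection{The Lyapunov Function}
For large $t$, the value at a tick $t$ of agent $i$ is a convex combination of values at earlier ticks. The tick of $j$ that is used is its last one strictly before $t-d_{ij}$, and it lies in $[t-\Delta,t)$. Fix a root cycle. Starting from a tick of one of its agents, we can follow these readings around the cycle, backward in time. Call $[u,v]$ a \emph{merging window} if all such chains that start after $v$ pass through one common tick in $[u,v]$.

The next lemma is an instance of the finite-step criterion of \cite{QCA}.

\begin{lemma}\label{lyap}
Suppose that there are $L,p>0$ such that, for all large $t$,
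\[
\Pr\big[\,[t,t+L]\text{ is a merging window}\,\big|\,\mathcal F_t\big]\ge p .
\]
Then the agents reach exponential agreement.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal X(t)$ be the smallest interval containing the values at all ticks in $[t-\Delta,t)$, and let $V(t)$ be its length. For large $t$, all later values lie in $\mathcal X(t)$. Hence these intervals are nested, and $\mathcal X(t)$ contains every $x^i(t)$.

Put $H=L+(n+1)\Delta$, and suppose that $[t,t+L]$ is merging. From any tick in $[t+H-\Delta,t+H)$, at most $n-1$ readings lead to a tick on the cycle later than $t+L$. Further readings lead to the common tick, whose value we call $x^*$. The whole chain has at most $n(1+H/\min_ia_i)$ ticks, so the product of its weights is at least a constant $\omega\in(0,1)$. The value at the starting tick is thus $\omega x^*+(1-\omega)y$ with $y\in\mathcal X(t)$. It follows that $V(t+H)\le(1-\omega)V(t)$ on this event, and so
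\[
\mathbb E[V(t+H)\,|\,\mathcal F_t]-V(t)\le-p\omega V(t).
\]
Therefore $\sum_k\rho^{kH}\,\mathbb EV(t+kH)<\infty$ for some $\rho>1$. Since $V$ is nonincreasing, $\rho^tV(t)\to0$ almost surely.
\end{IEEEproof}

If $m=1$, the chain steps back one tick at a time, so every late window of length $\Delta$ is merging. This is the classical case of a positive self-weight. From now on $m\ge2$.

\subsection{Schedules and Traces}
It is convenient to \emph{reverse time}. Label the agents on the cycle $1,\dots,m$, with indices modulo $m$. Let $d_i$ be the delay with which $i$ reads $i+1$, so that $D=\sum_id_i$.

A \emph{schedule} is a family of two-sided infinite tick sets $\Lambda_1,\dots,\Lambda_m\subset\R$, where the gaps of $\Lambda_i$ lie in $[a_i,b_i]$. It is \emph{admissible} if they lie in $(a_i,b_i)$. Write
\[
\nx_i(x)=\min\{t\in\Lambda_i:t>x\}.
\]
A \emph{trace} hops from a tick $s$ of agent $i$ to the tick $\nx_{i+1}(s+d_i)$ of agent $i+1$, and so on. Traces are the chains of readings above, seen in reversed time. We call $s+d_i$ the \emph{arrival} of the hop, and the time from the arrival to the new tick its \emph{wait}. A \emph{lap} consists of $m$ hops and lasts at most $m\Delta$. Laps define return maps $f_i:\Lambda_i\to\Lambda_i$, which are nondecreasing and satisfy $f_i(s)>s$.

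A schedule \emph{merges} if all traces that start before some time $u$ pass through a common tick $t^*$.

\begin{lemma}\label{onegap}
If $f_i(s)$ is the tick of agent $i$ that directly follows $s$, then the schedule merges.
\end{lemma}
\begin{IEEEproof}
A trace that starts by time $s-m\Delta$ has a last visit $y\le s$ to agent $i$. Then $s<f_i(y)\le f_i(s)$, so $f_i(y)=f_i(s)$.
\end{IEEEproof}

A \emph{pattern} is a finite list of consecutive ticks for each agent on the cycle. It is \emph{merging} if, in every schedule containing it, one of its ticks lies on all traces that start at least $m\Delta$ before the pattern. It is \emph{robust} if it stays merging under all sufficiently small displacements of its ticks.

Suppose that a schedule merges, with $u$ and $t^*$ as above. Every trace that starts early enough uses a tick in $[u-2\Delta,u)$. Its route from there to $t^*$ is decided by finitely many comparisons
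\begin{equation}\label{comp}
t>s+d_i,\qquad s\in\Lambda_i,\quad t\in\Lambda_{i+1}.
\end{equation}
Hence the ticks in $[u-3\Delta,t^*+\Delta]$ form a merging pattern. This pattern is robust if it has no \emph{tie}, that is, no such pair with $t=s+d_i$.

\begin{lemma}\label{steer}
Suppose that, for each $i$ on the cycle and each $\varepsilon>0$, every sufficiently large number is within $\varepsilon$ of a sum of points of the support of $\mu_i$. If there is a robust merging pattern whose gaps lie in these supports, then the agents reach exponential agreement.
\end{lemma}
\begin{IEEEproof}
Return to the original direction of time, and translate the reflected pattern so that it begins at $t+L_0$, with $L_0$ large and fixed. Condition on $\mathcal F_t$ and on the first tick of each clock after $t$. These ticks lie in $(t,t+\Delta]$, and the subsequent gaps are independent with distributions $\mu_i$.

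By hypothesis, for each clock a bounded number of gaps from the support leads as close as we wish to its first tick in the pattern. Follow these by the gaps of the pattern. By compactness, $\mu_i((h-\varepsilon,h+\varepsilon))$ is bounded away from zero as $h$ ranges over the support. So, with probability bounded away from zero, the actual ticks reproduce the pattern within the tolerance allowed by robustness. Lemma \ref{lyap} applies.
\end{IEEEproof}

The hypothesis on sums holds under condition a). We can already treat short delays.

\begin{IEEEproof}[Proof of Theorem \ref{cycle} ii)]
Let $b_1>D$, and choose $\varepsilon>0$ with $m\varepsilon<b_1-D$. Give agent $1$ the ticks $0$ and $b_1$. For $1\le i<m$, give agent $i+1$ the tick $d_1+\dots+d_i+i\varepsilon$. Going once around the cycle, each of these ticks is more than a delay later than the one before. Hence $f_1(0)=b_1$ in every schedule containing the pattern. The inequalities used are strict, so by the proof of Lemma \ref{onegap} the pattern is merging and robust. Under a), Lemma \ref{steer} finishes the proof.

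For deterministic clocks with rationally independent frequencies, the phases follow a minimal flow on the torus, by Kronecker's theorem. The pattern then recurs, to any given accuracy, within every window of some fixed length. Lemma \ref{lyap} applies with $p=1$.
\end{IEEEproof}

\begin{lemma}\label{reduce}
Under condition a), if some admissible schedule merges, then the agents reach exponential agreement.
\end{lemma}
\begin{IEEEproof}
By Theorem \ref{cycle} ii), we may assume $D>0$. Choose $\theta_i$ with $\theta_{i+1}-\theta_i=d_i-D/m$. In the merging pattern constructed above, move each tick $t$ of agent $i$ to $(1-\varepsilon)t+\varepsilon\theta_i$. A tie $t-s=d_i$ becomes $t-s=d_i-\varepsilon D/m$. For small $\varepsilon>0$, no comparison \eqref{comp} changes its truth value, no tie remains, and the gaps stay in $(a_i,b_i)$. Lemma \ref{steer} applies.
\end{IEEEproof}

\section{Locking of a Cycle to Its Clocks}
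We now describe the cycles for which no admissible schedule merges. By Lemma \ref{reduce}, under condition a) every root cycle is of this kind whenever agreement fails with positive probability.

\begin{theorem}\label{lock}
Let $a_i<b_i$ for all $i$, and suppose that no admissible schedule merges. Then there are integers $q\ge2$ and $z_1,\dots,z_m$, and a constant $C$, with the following property. If a trace in any admissible schedule makes $\ell$ laps while agent $i$ ticks $N_i$ times, $i=1,\dots,m$, then
\begin{equation}\label{law}
\Big|q\ell-\sum_{i=1}^mz_iN_i\Big|\le C .
\end{equation}
\end{theorem}

To prove this theorem, we build schedules from finite pieces. Fix phases $\varphi_1,\dots,\varphi_m\in\R$. A \emph{block} of length $L>0$ assigns to each agent $i$ a finite sequence of gaps in $[a_i,b_i]$ with sum $L$. When the block is placed at position $t$, the ticks of agent $i$ run from $t+\varphi_i$ to $t+\varphi_i+L$. Blocks can be concatenated, and a two-sided infinite concatenation is a schedule.

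\begin{proposition}\label{rigid}
Let $\mathcal B$ be a nonempty set of blocks, closed under concatenation. Suppose that no schedule concatenated from $\mathcal B$ merges. Then there are an integer $q\ge2$, a block $E\in\mathcal B$ and a function $c:\mathcal B\to\Z$ such that

\emph{i)} every trace crosses $B$ in $c(B)/q+O(1)$ laps, uniformly in $B\in\mathcal B$;

\emph{ii)} $c(BEB')=c(B)+c(B')$;

\emph{iii)} $c(B)=c(B')$ if $B$ and $B'$ differ only in the position of one interior tick.
\end{proposition}
\begin{IEEEproof}
Take a concatenated schedule and times $u<v$. Follow each trace that starts at a tick of agent $1$ before $u$ until its first visit to agent $1$ at or after $v$. Let $P(u,v)$ be the set of these visits. It depends only on the ticks in $[u-m\Delta,v+m\Delta]$. Let $q$ be the least cardinality of $P(u,v)$ over all concatenated schedules and all $u<v$. Since none of the schedules merges, $q\ge2$.

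Take a case where the minimum is attained, and let $E$ be a finite concatenation that covers this window for every agent. Every copy of $E$, in any concatenation, carries a copy of the times $u,v$ and of the set $P(u,v)=\{\xi_0<\dots<\xi_{q-1}\}$. Call the traces starting from these $q$ ticks the \emph{survivors} of that copy. Two survivors never share a tick, whatever blocks follow, since otherwise $|P(u,v')|<q$ for large $v'$.

Define $\xi_{k+q}=f_1(\xi_k)$ for $k\ge0$. We have $\xi_{q-1}=f_1(y)$ for some $y<v\le\xi_0$, so $\xi_{q-1}\le\xi_q$. Since $f_1$ is nondecreasing, so is the sequence $(\xi_k)$. Consecutive terms belong to different survivors, so it is strictly increasing.

Now consider the schedule $\cdots EEBEE\cdots$. Let $(\xi_k)$ and $(\eta_k)$ be the sequences attached to the copies of $E$ just before and just after $B$. Let $v'$ be the time corresponding to $v$ in the latter copy. The first visits to agent $1$, at or after $v'$, of the survivors of the former copy are $q$ distinct elements of $\{\eta_0,\dots,\eta_{q-1}\}$. They therefore exhaust this set. Defining $c(B)=\#\{k:\xi_k<v'\}$, we obtain
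\begin{equation}\label{shift}
\xi_{c(B)+k}=\eta_k,\qquad k\ge0 .
\end{equation}
The number $c(B)$ depends only on the ticks in $EBE$. Applying \eqref{shift} twice in $EBEB'E$ gives ii).

If $\xi_k\le y\le\xi_{k+1}$, then $\xi_{k+rq}\le f_1^r(y)\le\xi_{k+1+rq}$ for all $r$. So a trace makes one lap for every $q$ terms of $(\xi_k)$, up to a bounded error. The number of these terms that lie within $B$ is $c(B)+O(1)$, which gives i).

For iii), let $B'$ be obtained from $B$ by moving one tick from $t$ to $t'>t$, and let $(\xi'_k)$ be the corresponding sequence. A trace in the schedule with $B'$ that does not use $t'$ is also a trace in the schedule with $B$. Indeed, each of its arrivals at the agent concerned is either before the tick preceding $t$, or at least $t'$. At most one survivor uses $t'$, and $q\ge2$. Hence some survivor is the same in both schedules, and $\xi_k=\xi'_k$ for arbitrarily large $k$. The sequence $(\eta_k)$ is also the same in both. By \eqref{shift}, $\eta_{k-c(B)}=\eta_{k-c(B')}$, so $c(B)=c(B')$.
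\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{lock}]
Apply Proposition \ref{rigid}, with $\varphi_i=0$, to all blocks with gaps in the open intervals $(a_i,b_i)$. Define the \emph{type} of a block as $[B]=(n_1,\dots,n_m,L)\in\Z^m\times\R$, where $n_i$ is the number of gaps of agent $i$. In the coordinates given by the interior ticks, the blocks of one type form an open convex set. Any two of them are thus joined by finitely many moves of a single tick. By iii), $c(B)$ depends only on $[B]$.

By ii), the map $[B]+[E]\mapsto c(B)$ is additive on a subsemigroup of $\Z^m\times\R$. It therefore extends to a homomorphism from the group of differences to $\Z$. For large $L$, each agent admits two consecutive values of $n_i$, and $L$ can be varied slightly with all $n_i$ fixed. So the group of differences is all of $\Z^m\times\R$. A homomorphism from $\R$ to $\Z$ vanishes, because its values are divisible by every positive integer. Hence
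\[
c(B)=\sum_iz_in_i+\text{const}
\]
for some integers $z_i$.

Finally, every sufficiently large number is a sum of gaps in $(a_i,b_i)$. Any finite stretch of an admissible schedule can therefore be completed to a block by adding a bounded number of ticks at both ends. Now i) gives \eqref{law}.
\end{IEEEproof}

\section{To Break the Lock}
In this section condition a) holds. We suppose that no admissible schedule merges, and take $q$ and $z$ from Theorem \ref{lock}. Since $\ell$ can be arbitrarily large in \eqref{law}, we have $z\ne0$. We show that each of conditions i) and iii) of Theorem \ref{cycle} forces $z=0$. By Lemma \ref{reduce}, this contradiction proves exponential agreement.

\subsection{Long Delays}
\begin{lemma}\label{thin}
Let $\Lambda_i=T_i\Z$ with $a_i<T_i<b_i$. Suppose that, for some trace, there are infinitely often more than $b_j/(b_j-T_j)$ gaps of agent $j$ between consecutive visits to $j$. Then $z_j=0$.
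\end{lemma}
\begin{IEEEproof}
If there are $k>b_j/(b_j-T_j)$ gaps between two visits, replace them by $k-1$ gaps of length $kT_j/(k-1)\in(T_j,b_j)$. The visited ticks stay in place, and the gaps before them do not shrink, so the trace is unchanged. Doing this in $K$ laps lowers $N_j$ by $K$. By \eqref{law}, $|z_j|K\le2C$ for every $K$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{cycle} iii)]
Choose each $T_j$ so close to $a_j$ that $D/T_j>b_j/(b_j-T_j)$. Every lap lasts longer than $D$, so Lemma \ref{thin} gives $z=0$.
\end{IEEEproof}

\subsection{Arbitrary Delays}
Assume condition i) of Theorem \ref{cycle}. It says that the intervals $(a_i-J_i,\,a_i+J_i)$ intersect pairwise. They therefore have a common point $\tau$, which we may take to be positive. Put
\[
I_i=\Big(\max\{a_i,\tau\},\ \frac{b_i+\tau}{2}\Big).
\]
Because $2a_i-b_i<\tau<b_i$, this is a nonempty subinterval of $(a_i,b_i)$. Moreover,
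\begin{equation}\label{fuse}
\max\{h,h'\}<h+h'-\tau<b_i\qquad\text{for }h,h'\in I_i .
\end{equation}
Thus every clock can fuse two gaps into one, and all clocks lose the \emph{same} time $\tau$ by doing so. This is how the criterion enters the proof.

Call a schedule \emph{basic} if the gaps of each agent $i$ lie in $I_i$. A \emph{slowed trace} is defined like a trace, except that at certain hops, called \emph{pauses}, the delay is increased by $\tau$. Any $m$ consecutive hops may contain at most one pause.

\begin{lemma}\label{pause}
Suppose that a slowed trace in a basic schedule makes $\ell$ laps with $K$ pauses, while agent $i$ ticks $N_i$ times. Then
\[
q\ell=\sum_iz_i(N_i-K)+O(1),
\]
uniformly in the schedule and the slowed trace.
\end{lemma}
\begin{IEEEproof}
Let $y_0,y_1,\dots$ be its ticks. Let $K_r$ be the number of pauses in the first $r$ hops, and put $s_r=y_r-\tau K_r$. We construct an admissible schedule in which $(s_r)$ is an ordinary trace.

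Consecutive visits to an agent $i$ have the form $y_r,y_{r+m}$. Since $y_{r+m}\ge f_i(y_r)$, Lemma \ref{onegap} shows that at least two gaps lie between them. The difference $s_{r+m}-s_r$ either equals $y_{r+m}-y_r$ or is smaller by $\tau$. In the first case, place the same gaps between $s_r$ and $s_{r+m}$. In the second, do so after replacing the last two gaps $h,h'$ by $h+h'-\tau$. Keep the old gaps before the first visit and after the last one.

By \eqref{fuse}, the new schedule is admissible, and the gap before $s_r$ is at least as long as the old gap before $y_r$. If $d$ is the ordinary delay of hop $r$, then $s_r-s_{r-1}-d$ equals the wait of the slowed trace at that hop. This wait is positive and at most the old gap. Hence $s_r$ is the first new tick after $s_{r-1}+d$, as required.

Each pause outside the first and last laps removes exactly one tick from every clock. The claim follows from \eqref{law}.
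\end{IEEEproof}

We first use pauses that cost no time.

\begin{lemma}\label{sum}
$\sum_iz_i=0$.
\end{lemma}
\begin{IEEEproof}
We claim that any initial part of a trace in a basic schedule can be continued, by changing only later ticks, so that a wait longer than $\tau$ occurs more than $m$ hops afterwards.

Keep the ticks up to a time beyond the next $m$ hops, together with one further tick of each agent. After that, give each agent $i\ne2$ a fixed constant gap in $I_i$. Give agent $2$ the constant gap $T$, where $T$ varies over $I_2$. Identify ticks by their serial numbers, so that each tick depends continuously on $T$.

The serial numbers of the ticks used by the trace cannot all be independent of $T$. If they were, the times of the visits to agent $1$ would be the same for two values of $T$, while those of the visits to agent $2$ would drift apart without bound. This is impossible, since a hop lasts at most $\Delta$.

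Consider the first hop whose serial number is not constant on $I_2$. Its arrival depends continuously on $T$. For some $T$ this arrival coincides with a tick of the receiving agent, since otherwise the serial number would be locally constant. For that $T$ the wait is a whole gap, which exceeds $\tau$. This proves the claim.

By repetition, for every $K$ there is a trace in a basic schedule with $K$ waits longer than $\tau$, more than $m$ hops apart. A pause at such a hop does not change the tick that is reached. The same sequence of ticks is thus both a trace and a slowed trace with $K$ pauses. Comparing \eqref{law} with Lemma \ref{pause} gives $K\sum_iz_i=O(1)$.
\end{IEEEproof}

Next we use pauses to compensate for speeding up one clock.

\begin{lemma}\label{sign}
$z_j\ge0$ for every $j$.
\end{lemma}
\begin{IEEEproof}
Choose $T_i\in I_i$ with $1/T_1,\dots,1/T_m$ rationally independent. Let $\Lambda_i=T_i\Z$ and $\nu=\sum_iz_i/T_i$. By Lemmas \ref{pause} and \ref{sum}, every slowed trace in $\Lambda$ that makes $\ell$ laps in time $Y$ satisfies
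\begin{equation}\label{speed}
q\ell=\nu Y+O(1),
\end{equation}
however many pauses it has. In particular $\nu>0$.

\emph{Case 1: $T_j>2\tau$.} Then $b_j>2T_j-\tau>3T_j/2$, so $b_j/(b_j-T_j)<3$. Take a trace in $\Lambda$. If there are infinitely often at least three gaps between consecutive visits to $j$, then $z_j=0$ by Lemma \ref{thin}. Otherwise, by Lemma \ref{onegap}, there are eventually exactly two. Then $\nu=q/(2T_j)$, and rational independence gives $z_j=q/2>0$.

\emph{Case 2: $T_j\le2\tau$.} Take an integer $M$ with $MT_j>m\Delta$ and $MT_j/(M+1)>a_j$. Define an admissible schedule $\Lambda'$ by changing only clock $j$. Divide time into epochs of length $2MT_j$, one of them starting at $0$. In each epoch, clock $j$ has $M+1$ gaps of length $MT_j/(M+1)$, followed by $M$ gaps of length $T_j$. It thus gains one tick per epoch. By \eqref{law}, a trace in $\Lambda'$ that makes $\ell$ laps in time $Y'$ satisfies
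\begin{equation}\label{speed2}
q\ell=\Big(\nu+\frac{z_j}{2MT_j}\Big)Y'+O(1).
\end{equation}

We bound this trace by a slowed trace in $\Lambda$. Suppose that it arrives at agent $j$ at time $x$ and uses the tick $t'$, so that $t'\le x+T_j$. If $t'\notin T_j\Z$, then $t'$ is the $k$th tick after the start of an epoch for some $1\le k\le M$. In that case $t'+\sigma\in T_j\Z$, where $\sigma=kT_j/(M+1)$. In $\Lambda$, the tick $\nx_j(x)$ is the largest point of $T_j\Z$ not exceeding $x+T_j$. This gives three kinds of visits.
\begin{enumerate}
\item If $t'\notin T_j\Z$ and $\sigma\le\tau$, then $t'+\sigma\le\nx_j(x+\sigma)$, and so $t'\le\nx_j(x+\tau)$. We put a pause on the hop into $j$.
\item If $t'\notin T_j\Z$ and $\sigma>\tau$, then $t'+\sigma-T_j\le\nx_j(x)$ and $T_j-\sigma<\tau$. Hence $t'\le\nx_j(x)+\tau$. We put a pause on the hop out of $j$.
\item If $t'\in T_j\Z$, then $t'\le\nx_j(x)$. We put no pause.
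\end{enumerate}
Within an epoch $\sigma$ increases. The second half of each epoch contains a visit of the third kind, because $MT_j>m\Delta$. So a visit of the second kind is never directly followed by one of the first kind. The pauses are therefore at least $m$ hops apart.

Start the trace in $\Lambda'$ at a tick of an agent other than $j$. From the same tick, start the slowed trace in $\Lambda$ that has these pauses. The maps $\nx_i$ are nondecreasing. By induction, after each hop the trace is no later than the slowed trace, except at visits of the second kind. There it may be later by at most $\tau$, and the next pause compensates for this. Hence $Y'\le Y$ after any number of complete laps. Comparing \eqref{speed} with \eqref{speed2} as $\ell\to\infty$ gives $z_j\ge0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{cycle} i)]
Lemmas \ref{sum} and \ref{sign} give $z=0$, which is the required contradiction.
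\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
If \eqref{crit} fails, Example 1 applies with $q=2$. If it holds, take any root cycle. Case a) follows from Theorem \ref{cycle} i), and case b) is proved in the Appendix.
\end{IEEEproof}

\section{Concluding Remarks}
We have found when the jitter of independent clocks can replace self-weights in delayed averaging. For bounded renewal clocks with nondegenerate interval supports or a common distribution, one inequality per pair of agents decides agreement for all rooted networks and all constant delays.

Three questions remain open. First, Example 1 shows that \eqref{crit} is necessary for all distributions allowed by Assumption \ref{ass}, but we have not proved sufficiency for unequal distributions with arbitrary supports. Second, when \eqref{crit} fails, Theorem \ref{cycle} does not classify individual networks with intermediate delays. Third, our argument gives no explicit value for the exponential rate.

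\appendices
\section{Identically Distributed Clocks}
Let all gaps have the same nonconstant distribution $\mu$, and consider a root cycle with $m\ge2$. If the support of $\mu$ contains two points with irrational ratio, call them $\alpha<\beta$. Otherwise the support is countable, and we let $\alpha<\beta$ be two atoms. The group $G=\alpha\Z+\beta\Z$ is dense in the first case, and equals $g\Z$ for some $g>0$ in the second.

Fix phases $\varphi$, and put $e_i=\varphi_{i+1}-\varphi_i-d_i$. In the dense case we choose $\varphi$ with $e_i\notin G$ for all $i$. In the other case $\varphi$ is arbitrary. Let $\mathcal B$ consist of the blocks with gaps in $\{\alpha,\beta\}$ in which all agents have the same number of gaps of each length.

\begin{lemma}\label{same}
Some schedule concatenated from $\mathcal B$ merges.
\end{lemma}
\begin{IEEEproof}
Suppose not. Exchanging two adjacent gaps moves a single tick. By Proposition \ref{rigid}, two blocks with the same numbers of gaps $\alpha$ and $\beta$ are therefore crossed in the same number of laps, up to $O(1)$.

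For $T\in\{\alpha,\beta\}$ and $\psi\in\varphi+G^m$, consider the schedule $\Lambda_i=\psi_i+T\Z$. The wait on the hop from $i$ is a constant $u_i\in(0,T]$, and every lap lasts $R_T=D+\sum_iu_i\in T\Z$.

The number $R_T$ does not depend on $\psi$. To see this for $T=\alpha$, translate $\psi$ so that $\psi_i\equiv\varphi_i+k_i\beta\pmod\alpha$ with integers $0\le k_i\le K$. Give agent $i$ first $k_i$ gaps $\beta$, then $N$ gaps $\alpha$, and then $K-k_i$ gaps $\beta$. This block is crossed in $N\alpha/R_\alpha+O(1)$ laps. Compare it with the block for $k_1=\dots=k_m=0$, and let $N\to\infty$. The case $T=\beta$ is symmetric.

As $\psi$ varies, $(u_i)$ takes every value in $(0,T]^m$ with $u_i\in e_i+G$ and $D+\sum_iu_i\in T\Z$.

If $G$ is dense, $R_T$ thus takes as a value every multiple of $T$ in $(D,D+mT)$. Since there can be only one, $m=2$ and $D\in T\Z$. In this case put $D'=D$.

If $G=g\Z$, let $\bar e_i\in(0,g]$ represent $e_i$ modulo $g$. Put $D'=D+\sum_i\bar e_i-g$, which is a nonnegative multiple of $g$. Then $R_T$ takes as a value every multiple of $T$ in
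\[
[\,D'+g,\ D'+g+m(T-g)\,].
\]
Since $\beta\ge2g$, uniqueness for $T=\beta$ forces $m=2$. For $m=2$, uniqueness forces $D'\in T\Z$.

In both cases, $m=2$ and $R_T=D'+T$, where $D'\ge0$ is a common multiple of $\alpha$ and $\beta$. If $D'=0$, the schedule $\varphi_i+\alpha\Z$ merges by Lemma \ref{onegap}, a contradiction. Otherwise, put $P=D'/\alpha$ and $Q=D'/\beta$, so that $P>Q\ge1$.

In the schedule $\varphi_i+\alpha\Z$, there are $P+1$ gaps between consecutive visits of a trace to either agent. For each agent and $S$ successive laps, replace the first $P$ of these gaps by $Q$ gaps $\beta$. The trace is unchanged. Adding a bounded number of gaps $\alpha$ at the ends, we obtain a block with $S+O(1)$ gaps $\alpha$ and $QS$ gaps $\beta$, which is crossed in $S+O(1)$ laps. If the same gaps are arranged with all gaps $\alpha$ first, the number of laps is
\[
\frac{S}{P+1}+\frac{QS}{Q+1}+O(1).
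\]
Since $P>Q$, the coefficient of $S$ is less than one. This is a contradiction for large $S$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of sufficiency in Theorem \ref{main} b)]
In the dense case, the schedule in Lemma \ref{same} has no ties, because $e_i\notin G$. It therefore contains a robust merging pattern. For each $\varepsilon>0$, the sums of gaps $\alpha$ and $\beta$ come within $\varepsilon$ of every sufficiently large number. Lemma \ref{steer} applies.

Now let $G=g\Z$, and return to the original direction of time. Condition on $\mathcal F_t$ and on the first ticks after $t$. Every large multiple of $g$ is a sum of gaps $\alpha$ and $\beta$. So, for a fixed large $L_0$, a bounded number of such gaps gives each agent on the cycle a tick in $[t+L_0,t+L_0+g)$. Let $-\varphi_i$ be these ticks.

On the lattices $\varphi_i+g\Z$, the comparisons \eqref{comp} depend on $\varphi$ only through the integers $\lceil e_i/g\rceil$, which take finitely many values. For each combination that occurs, Lemma \ref{same} provides a block containing a merging pattern. Since $\alpha$ and $\beta$ are atoms, the clocks produce the steering gaps, followed by this block in reverse order, with probability bounded away from zero. Lemma \ref{lyap} completes the proof.
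\end{IEEEproof}

\end{document}
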